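# Anytime-Valid Two-Sample Testing over Kernel Combinations at the Optimal Price

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequential two-sample test with $K$ candidate kernels does not know which kernel sees the difference between the distributions, or whether the difference is spread over several. Sreedhar and Li (2026) compete with the best single kernel, with a stopping time of order $\log(K/\alpha)/\mathrm{MMD}^2$. We give an anytime-valid test that competes with the best *linear combination* of the kernels. Its expected stopping time exceeds that combination's oracle sample size by a factor of order $K^{1/4}L^{3/4}+L$, up to a remainder that is negligible for weak signals. Here $L$ is $\log(e/\alpha)$ plus an iterated logarithm. A lower bound matches this factor in both $K$ and $L$, and the exponent $1/4$ is already necessary for convex combinations. On a single alternative, the test can be faster than every mixture of single-kernel wealth processes by a factor $K^{1/4-o(1)}$. For the original problem of selecting one kernel, we obtain a bound for any prior, without continuity assumptions, whose leading constant is optimal as $\alpha\to0$.

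## 1. Introduction

A sequential kernel test compares two data streams and stops once it has enough evidence that their laws differ. How long this takes depends heavily on the kernel. Sreedhar and Li (2026) run the betting test of Shekhar and Ramdas (2024) for each of $K$ kernels and average the wealths. Their main theorem gives

$$\mathbb E\tau\ \lesssim\ \frac{\log K+\log(1/\alpha)+C_{\rm SR}}{\max_a \mathrm{MMD}^2_{k_a}}, \tag{1}$$

where $C_{\rm SR}$ is the cost of learning a witness function. They also give a version for continuous priors and a lower bound of order $\log(K/\alpha)/\mathrm{MMD}^2$. They leave the constant in front of $\log K$ open.

**Beyond the best single kernel.** Suppose each kernel looks at one feature and many features shift slightly. A combination of the kernels can then need $\sqrt K$ times fewer observations than any one of them. Placing a prior on the convex hull does not bring this gain into (1), because $\mathrm{MMD}^2$ is linear in the kernel and is largest at a vertex. The gain comes from reduced noise. We determine how much of it survives when the weights, the correlations between kernels and the signal strength are all unknown.

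**Contributions.**

- **Combination costs $K^{1/4}$** (Theorem 3.4). One test competes with every linear combination of $K$ arbitrary bounded kernels. It also keeps the $\log K$ price against single kernels.
- **Selection with the optimal constant** (Theorem 3.5). For kernels scaled to feature diameter one, the numerator of (1) becomes $\log K+\log(1/\alpha)+\log\log(e/\mathrm{MMD})$, with coefficient one, plus a term logarithmic in this sum.
- **Matching lower bounds** (Theorems 4.1 and 4.2). Both prices are optimal in the worst case over kernel families, among all sequential tests.
- **A polynomial separation** (Proposition 5.1). No choice of prior or of per-kernel betting rules lets a mixture of single-kernel wealths match Theorem 3.4.

## 2. Preliminaries

**Two-sample setup.** The pairs $Z_t=(X_t,Y_t)$ are i.i.d. with law $\mu=P\otimes Q$, where $P,Q$ live on a standard Borel space. A level-$\alpha$ test is a possibly randomized stopping time $\tau$ with $\mathbb P(\tau<\infty)\le\alpha$ whenever $P=Q$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

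**RKHS and MMD.** Kernels are bounded and measurable, with feature maps $\phi$ into separable Hilbert spaces. Kernel families are jointly measurable in their index. Since (1) is not scale invariant, we fix the scale by requiring

$$\sup_{x,y}\|\phi(x)-\phi(y)\|\le1 .$$

A kernel with $k(x,x)\le B^2$ satisfies this after division by $4B^2$, and a Gaussian kernel after division by $2$. For $z=(x,y)$ put

$$V_a(z)=\phi_a(x)-\phi_a(y),\qquad h_a(z,z')=\langle V_a(z),V_a(z')\rangle,\qquad \theta_a=\|\mathbb EV_a\|=\mathrm{MMD}_{k_a}(P,Q).$$

Then $|h_a|\le1$ and $\mathbb Eh_a(Z,Z')=\theta_a^2$ for independent $Z,Z'$.

**The oracle sample size.** Let $h=(h_1,\dots,h_K)$. For $w\in\mathbb R^K$ put $h_w=\langle w,h\rangle$ and

$$m_w=\mathbb Eh_w=\sum_a w_a\theta_a^2,\qquad \sigma_w^2=\mathbb Eh_w^2,\qquad N_w=\frac{\sigma_w}{m_w}\quad(\text{when } m_w>0).$$

On $n$ pairs, the quadratic-time MMD statistic of $\sum_aw_ak_a$ has mean $m_w$. After random swaps within pairs it has mean zero and variance $2\sigma_w^2/(n(n-1))$. So $N_w$ is, up to a constant, the sample size at which its signal reaches its null noise level. Always $N_w\ge1$. For a single kernel, $N_{e_a}\le1/\theta_a^2$.

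**The worst-case growth rate.** For $\theta\in[0,1]$ let

$$\gamma(\theta)=(1+\theta)\log(1+\theta)+(1-\theta)\log(1-\theta)=\sum_{j\ge1}\frac{\theta^{2j}}{j(2j-1)}.$$

Thus $\theta^2\le\gamma(\theta)\le\theta^2\log4$, and $\gamma(\theta)\sim\theta^2$ as $\theta\to0$.

**Goal.** We seek the smallest multiples of $N_w$ and of $1/\gamma(\max_a\theta_a)$ that one test can guarantee for its expected stopping time.

## 3. Aggregated Anytime-Valid Tests

### 3.1. Construction and anytime validity

The first test learns several candidate functions of two pairs. It converts each to a witness and checks the witness on fresh data.

**Definition 3.1 (Combination test).** Epoch $i=1,2,\dots$ uses seven fresh blocks $B_1,\dots,B_7$ of $n=2^i$ pairs each. Set

$$\eta=10^5K^2/n,\qquad \ell=\log\frac{(4+\log_2K)\,i(i+1)}{\alpha}.$$

1. *Whiten the kernels.* Split $B_1$ into $n/2$ couples $(Z,Z')$, and let $\hat G$ be the average of $hh^\top$ over them. Put $A(z,z')=(\hat G+\eta I)^{-1/2}h(z,z')$.
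2. *Form features.* Put $F(z)=n^{-1/2}(A(z,Z_j))_{j\in B_2}\in\mathbb R^{Kn}$. Let $\hat\Psi$ be the average of $FF^\top$ over $B_3$.
3. *Estimate weights.* Put $U=n^{-1}\sum_{j\in B_4,\,l\in B_5}A(Z_j,Z_l)$.
4. *List candidates.* These are $h_1,\dots,h_K$, their average $\bar h$, and
$$g_\star=\langle U,A\rangle,\qquad g_r(z,z')=F(z)^\top(\hat\Psi+rI)^{-1}F(z')\quad(r=1,2,4,\dots;\ r\le K).$$
5. *Test.* For each candidate $g$, let $f_g=n^{-1/2}\sum_{j\in B_6}g(\cdot,Z_j)$. Reject if, for some $g$,
$$\sum_{j\in B_7}f_g(Z_j)>\Big(2\ell_g\sum_{j\in B_7}f_g(Z_j)^2\Big)^{1/2}. \tag{2}$$
Here $\ell_g=\ell+\log K$ for $h_1,\dots,h_K$, and $\ell_g=\ell$ for the other candidates.

The second test keeps the outer mixture of Sreedhar and Li and replaces the per-kernel wealth.

**Definition 3.2 (Selection test).** Let $\pi$ be a prior on a kernel family $\{k_\lambda\}$, and let $S_t^\lambda=\sum_{s\le t}V_\lambda(Z_s)$. Write $I_0(y)=\sum_{j\ge0}(y^2/4)^j/(j!)^2$ for the modified Bessel function. For $u\in(0,1)$ define

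$$W_t^{\lambda,u}=(1-u^2)^t\,I_0\Big(\|S_t^\lambda\|\log\frac{1+u}{1-u}\Big).$$

With $u_{ij}=e^{-i/j}$ and $p_{ij}=i^{-1-1/j}/(j^2(j+1))$, reject as soon as

$$W_t=\sum_{i\ge1,\,j\ge2}p_{ij}\int W_t^{\lambda,u_{ij}}\,d\pi(\lambda)\ \ge\ 1/\alpha .$$

**Theorem 3.3 (Anytime validity).** *Both tests have level $\alpha$.*

The first claim uses symmetry under swapping $X$ and $Y$. The second compares $S_t^\lambda$ with simple random walk in the plane. The proof is in Appendix A.1.

### 3.2. Stopping-time bounds

For $\|w\|_1=1$ and $m_w>0$, put

$$L_w=\log(e/\alpha)+\log\log(eK/m_w),\qquad \rho(L)=K^{1/4}L^{3/4}+L.$$

**Theorem 3.4 (Combination).** *For any $K$ kernels and any $(P,Q)$, the combination test satisfies, simultaneously for all such $w$,*

$$\mathbb E\tau\ \le\ C\rho(L_w)\,N_w+C\left(\frac{\rho(L_w)\,K\,\|w\|_2}{m_w}\right)^{2/3}. \tag{3}$$

*For each $a$ with $\theta_a>0$, it also satisfies*

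$$\mathbb E\tau\ \le\ C(\log K+L_{e_a})\,N_{e_a}. \tag{4}$$

Bound (4) already contains the rate (1), with an iterated logarithm in place of $C_{\rm SR}$ and an extra factor $\sigma_{e_a}\le1$. In (3), the first term scales as $\mathrm{MMD}^{-2}$ and the second as $\mathrm{MMD}^{-4/3}$. The kernels may be arbitrarily correlated, and even linearly dependent.

*Proof idea (full proof in Appendix A.2).* If $U$ had covariance of order $I$, the candidate $g_\star$ would detect a mean vector of length $K^{1/4}$, as in Gaussian signal detection. Under an alternative, however, $U$ has an additional covariance term $\Gamma$ that whitening does not control. The main step bounds the $r$-th eigenvalue of $\Gamma$ by the signal of the auxiliary candidate $g_r$. Hence either an auxiliary candidate rejects, or $\Gamma$ is small enough for $g_\star$ to reject.

**Theorem 3.5 (Selection).** *Let $\nu$ be any probability measure on the family with $\mathrm{KL}(\nu\|\pi)<\infty$ and $\bar\theta=\int\theta_\lambda\,d\nu>0$. The selection test satisfies*

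$$\mathbb E\tau\ \le\ \frac{L+C\log(eL)}{\gamma(\bar\theta)},\qquad L=\mathrm{KL}(\nu\|\pi)+\log(e/\alpha)+\log\log(e/\bar\theta). \tag{5}$$

The proof, in Appendix A.3, applies Wald's identity at one well-chosen value of $u$.

**Concrete priors.** For the uniform prior on $K$ kernels, take $\nu$ to be the point mass at the best kernel. Then $\mathrm{KL}=\log K$ and $\gamma(\bar\theta)\ge\max_a\theta_a^2$. For a general prior, conditioning $\pi$ on a set $B$ gives $\mathrm{KL}=\log(1/\pi(B))$. This recovers the prior-mass term of Sreedhar and Li, using only the average MMD over $B$.

Running both tests at level $\alpha/2$ gives a single level-$\alpha$ test satisfying (3), (4) and (5), with a larger $C$.

## 4. Lower Bounds

### 4.1. Construction

Observations lie in a cube with coordinates in $\{-1,1\}$. For a bias vector $\vartheta$, let $P$ and $Q$ be the product laws with means $\vartheta$ and $-\vartheta$. Write $\mathbb P_0$ for the null $\vartheta=0$. We use two kernel families.

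- The *coordinate family* on $\{-1,1\}^K$ has scalar features $\phi_a(x)=x_a/2$. For this family, $\theta_a=|\vartheta_a|$.
- The *star family* on $\{-1,1\}^{d+1}$, with $d=\lfloor K/2\rfloor$, has features $(x_0\pm x_a)/4$ for $1\le a\le d$. One kernel is repeated if $K$ is odd.

### 4.2. Lower bounds

**Theorem 4.1 (Combination).** *Let $K\ge2$ and $\alpha\le1/20$.*

*(a) For the star family and any level-$\alpha$ test, there is a sequence of alternatives and weights with $\|w\|_1=1$, $\sigma_w\ge c\|w\|_2$ and $N_w\to\infty$, along which*

$$\mathbb E\tau\ \ge\ c\,\rho(L_w)\,N_w .$$

*(b) For the coordinate family, the same holds with nonnegative weights and with $(K\min\{K,L_w\})^{1/4}$ in place of $\rho(L_w)$.*

Along these sequences the second term of (3) is $O((K\rho N_w)^{2/3})=o(\rho N_w)$. Part (a) therefore matches Theorem 3.4 up to an absolute constant. The proof, in Appendix A.4, applies a second-moment bound in a time window where the test spends little of its error probability.

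**Theorem 4.2 (Selection).** *Let $K,M\ge1$ be integers, $\alpha\le1/4$, $\gamma_0\in(0,\log4)$ and $\ell=\log(KM/\alpha)$. For the coordinate family and any level-$\alpha$ test, there is an alternative whose largest MMD $\theta$ satisfies $\gamma(\theta)\in\{\gamma_0\ell^{-4i}:0\le i<M\}$ and*

$$\mathbb E\tau\ \ge\ \frac{(1-2\alpha)\ell-6}{\gamma(\theta)} .$$

The proof is in Appendix A.5. Taking $M=1$ gives the term $\log(K/\alpha)$ at any prescribed $\theta\in(0,1)$. Taking $\gamma_0=1$ gives $\log(e/\theta)\le2M\log(e\ell)$. At that alternative, (5) with the uniform prior is at most $(\ell+C\log(e\ell))/\gamma(\theta)$. The upper and lower bounds thus have ratio tending to one as $\alpha\to0$, uniformly in $K$ and $M$. Letting $M\to\infty$ also shows that $C_{\rm SR}$ in (1) cannot be bounded independently of the alternative.

*Remark 4.3 (Some remainder in (3) is necessary).* For some absolute $\epsilon>0$, distinguishing $P=Q$ from $\mathrm{TV}(P,Q)\ge\epsilon$ on $r$ points, with both errors at most $1/3$, requires $\Omega(r^{2/3})$ samples (Chan et al., 2014). The $K\asymp r^2$ kernels $1_E(x)1_E(y)$ with $1\le|E|\le2$ span all symmetric kernels. Their span includes the one with $E=\{x:P(x)>Q(x)\}$. For it, $N_w\le\epsilon^{-2}$ and, after normalizing $w$, $m_w\ge c/K$. At fixed $\alpha\le1/4$, the first term of (3) is then $K^{1/4+o(1)}$. By Markov's inequality, every test has worst-case expected stopping time $\Omega(K^{1/3})$.

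## 5. Example: Beating Every Single-Kernel Mixture

Sreedhar and Li observe that their mixture beats the best fixed kernel when the alternative changes between trials. Combining kernels gives a polynomial gain on one alternative.

**Proposition 5.1.** *Take the coordinate family with $K\ge2$, all biases equal to $\theta=K^{-2}$, and $\alpha\le1/20$. The combination test has*

$$\mathbb E\tau\le C\,\frac{\log(e/\alpha)+\log\log(eK^5)}{K^{1/4}\,\theta^2}.$$

*Let $W^a$ be any nonnegative null supermartingale that starts at one and uses the data only through $k_a$. For every prior $\pi$, the test that stops when $\sum_a\pi_aW^a_t\ge1/\alpha$ has*

$$\mathbb E\tau\ge\frac{c}{\theta^2\log K}.$$

The lower bound allows both the prior and the betting rules to be chosen with knowledge of $(P,Q)$. The proof is in Appendix A.6.

## 6. Related Work

**Sequential kernel testing.** The closest work is Sreedhar and Li (2026), which builds on Shekhar and Ramdas (2024). Balsubramani and Ramdas (2016) and Manole and Ramdas (2023) obtain iterated-logarithm guarantees for one kernel. Liu et al. (2026) monitor a fixed finite set of kernels with asymptotic level control. Ramdas (2026) attains the optimal asymptotic growth rate $2\,\mathrm{JS}(P,Q)$ for every fixed pair, and allows mixtures over kernels. That rate can exceed $\gamma$, but it does not determine the optimal dependence on $K$ for weak signals at a given level.

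**Fixed-sample aggregation.** Schrab et al. (2023) and Biggs et al. (2023) adapt to the best member of a family. The latter use the same variational argument that produces the KL term in (5). Gretton et al. (2012), Kübler et al. (2020) and Chatterjee and Bhattacharya (2025) combine MMD statistics through their covariance, and our whitening step follows them. To our knowledge, the optimal dependence on $K$ for combining quadratic-time MMD statistics was not known, even at a fixed sample size.

**Borrowed techniques.** Step 5 is the cross-MMD or witness test of Shekhar et al. (2022) and Kübler et al. (2022). The candidates $g_r$ are regularized discriminants in the manner of Harchaoui et al. (2007). The distinction between selection, convex and linear aggregation comes from estimation theory (Tsybakov, 2003). The exponent $1/4$ and the second-moment method are classical in Gaussian detection (Ingster and Suslina, 2003). The Bessel potential adapts the hyperbolic-cosine argument of Pinelis (1994) and the planar reduction of Kallenberg and Sztencel (1991). Mixing over $u$ follows Robbins (1970) and Howard et al. (2021). The necessity of an iterated logarithm is due to Farrell (1964); see also Agrawal et al. (2026).

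## 7. Discussion

Selecting among $K$ kernels costs $\log K$, and combining them costs $K^{1/4}$ for weak signals. These are worst-case prices, and particular families can be cheaper. For convex weights, our bounds leave the exponent of $L$ between $1/4$ and $3/4$ when $L\le K$. We do not claim that the remainder in (3) is optimal. The constants in Definition 3.1 were chosen to keep the proof short, and we report no experiments.

## A. Deferred Proofs

### A.1. Proof of Theorem 3.3 (anytime validity)

**Combination test.** Condition on $B_1,\dots,B_6$. Each $f_g$ is a linear combination of functions $h_a(\cdot,z')$, so $f_g(y,x)=-f_g(x,y)$. Under the null, the variables $f_g(Z_j)$ for $j\in B_7$ are therefore independent and symmetric. Conditionally on their absolute values, Hoeffding's inequality bounds the probability of (2) by $e^{-\ell_g}$. Epoch $i$ rejects with probability at most

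$$(4+\log_2K)e^{-\ell}=\frac{\alpha}{i(i+1)},$$

and these bounds sum to $\alpha$.

**Selection test.** Under the null, $V=\phi(X)-\phi(Y)$ is symmetric and $\|V\|\le1$. Fix $\beta\ge0$ and $s=re$, where $r\ge0$ and $\|e\|=1$. Put $v=\langle V,e\rangle$. The variable $\langle\phi(X),e\rangle$ ranges over an interval of length at most one, so $\mathbb Ev^2\le1/2$.

Let $H(y)=I_0(\beta\sqrt y)$, a power series with nonnegative coefficients. Define $\varphi$ on $[0,1]$ by

$$\varphi(v^2)=\tfrac12\big[H(r^2+1+2rv)+H(r^2+1-2rv)\big].$$

This series also has nonnegative coefficients, so $\varphi$ is increasing and convex. Since $\|s+V\|^2\le r^2+1+2rv$, symmetry gives

$$\mathbb EI_0(\beta\|s+V\|)\le\mathbb E\varphi(v^2)\le\tfrac12[\varphi(0)+\varphi(1)].$$

For $\omega$ uniform on the unit circle and $x\in\mathbb R^2$, we have $I_0(\beta\|x\|)=\mathbb Ee^{\beta\langle x,\omega\rangle}$. Applying this at $(r,\pm1)$ and $(r\pm1,0)$ gives

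$$\varphi(0)+\varphi(1)=\mathbb E\,e^{\beta r\omega_1}\big[\cosh(\beta\omega_2)+\cosh(\beta\omega_1)\big]\le I_0(\beta r)(1+\cosh\beta).$$

The inequality uses $\cosh(\beta\omega_i)\le1+\omega_i^2(\cosh\beta-1)$.

For $\beta=\log\frac{1+u}{1-u}$, we have $(1+\cosh\beta)/2=1/(1-u^2)$. Thus each $W^{\lambda,u}$ is a nonnegative supermartingale starting at one. Since $\sum_ii^{-1-1/j}\le j+1$, the weights $p_{ij}$ sum to less than one. Tonelli's theorem and Ville's inequality finish the proof. □

### A.2. Proof of Theorem 3.4 (combination)

Fix an epoch. Identify a symmetric function $g(z,z')$ with its integral operator on $L^2(\mu)$, so that $\|g\|_{\rm HS}^2=\mathbb Eg^2$. Let $b\in L^2(\mu)$ be the constant function $\sqrt n$, and put

$$q(g)=\langle b,gb\rangle=n\,\mathbb Eg,\qquad v(g)=\|gb\|^2+\|g\|_{\rm HS}^2 .$$

For two independent blocks, let $J(g)=n^{-1}\sum_{j,l}g(Z_j,Z_l)$, with one index from each block. Terms sharing no index are independent, so

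$$\mathbb EJ(g)=q(g),\qquad \operatorname{Var}J(g)\le\|g\|_{\rm HS}^2+2\|gb\|^2. \tag{6}$$

**Lemma A.1.** *Given $B_1,\dots,B_5$, a candidate with $q(g)>0$ and $q(g)^2\ge200\,\ell_g v(g)$ satisfies (2) with probability at least $0.9$. For a nonzero positive semidefinite $g$, it suffices that*

$$q(g)\ge400\,\ell_g\|g\|_{\rm op}+20\sqrt{\ell_g}\,\|g\|_{\rm HS}. \tag{7}$$

*Proof.* Let $E=n^{-1}\sum_{j\in B_7}f_g(Z_j)^2$. Inequality (2) says that $J(g)>\sqrt{2\ell_gE}$, where $J$ uses $B_6$ and $B_7$. Expanding the square gives $\mathbb EE\le v(g)$. By (6), Chebyshev's inequality and Markov's inequality, with probability at least $0.9$,

$$J(g)\ge q(g)-\sqrt{40v(g)}\qquad\text{and}\qquad E\le20v(g).$$

Since $\ell_g\ge1$, these imply (2). The second claim follows from $\|gb\|^2\le\|g\|_{\rm op}\,q(g)$. □

**Lemma A.2.** *Let $\hat\Xi$ be the average of $N$ i.i.d. positive semidefinite operators with mean $\Xi$, each of trace at most $\kappa$. For $s>0$, the inequalities*

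$$\tfrac12(\Xi+s'I)\preceq\hat\Xi+s'I\preceq\tfrac32(\Xi+s'I)\qquad\text{for all } s'\ge s$$

*hold except with probability at most $4\kappa\operatorname{tr}[\Xi(\Xi+sI)^{-1}]/(sN)$.*

*Proof.* Multiply each summand on both sides by $(\Xi+sI)^{-1/2}$. The result has squared Hilbert–Schmidt norm at most $\kappa/s$ times its trace. Chebyshev's inequality shows that, outside an event of the stated probability, the average is within $1/2$ of its mean in that norm. This proves the case $s'=s$, which implies the others. □

We first show that the epoch rejects with probability at least $0.8$ whenever

$$n\ \ge\ C\rho(\ell)N_w+C\big(\rho(\ell)K\|w\|_2/m_w\big)^{2/3}. \tag{8}$$

**Step 1: a strong average signal.** The operator $\bar h$ is positive semidefinite, and both of its norms are at most one. If $q(\bar h)\ge420\ell$, Lemma A.1 proves the claim. We may therefore assume

$$n\sum_a\theta_a^2\le420K\ell. \tag{9}$$

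**Step 2: a good event for the first three blocks.** Write $A_u=\langle u,A\rangle$, and write $A_a$ for the coordinates of $A$. Pointwise, $\|A\|_2^2$ and $\|F\|_2^2$ are at most $K/\eta$. We impose five conditions in turn, conditioning on the earlier blocks each time.

(i) Let $G=\mathbb Ehh^\top$. Lemma A.2 applies to $\hat G$ with $\kappa=K$ and $s=\eta$, and fails with probability at most $8\cdot10^{-5}$. Its conclusion gives $\mathbb EAA^\top\preceq2I$, hence

$$\|A_u\|_{\rm HS}^2\le2\|u\|_2^2,\qquad \mathbb E\|A\|_2^2\le2K. \tag{10}$$

Put $\xi=n\,\mathbb EA$ and $R=\|\xi\|_2$. By Cauchy–Schwarz,

$$R^2\ \ge\ \frac{n^2m_w^2}{w^\top(\hat G+\eta I)w}\ \ge\ \frac{2n^2m_w^2}{3(\sigma_w^2+\eta\|w\|_2^2)}. \tag{11}$$

(ii) For $y\in L^2(\mu)$, let $D(y)$ be the $K\times n$ matrix with entries $n^{-1/2}(A_ay)(Z_j)$, $j\in B_2$. Apply Lemma A.2 with $s=1$ to the rank-one operators $A(\cdot,Z_j)\otimes A(\cdot,Z_j)$ on $L^2(\mu;\mathbb R^K)$. Their traces are at most $K/\eta$, and their mean has trace at most $2K$. The failure probability is at most $8\cdot10^{-5}$. Evaluating the upper inequality at the function $z\mapsto y(z)u$ gives

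$$\|u^\top D(y)\|_2^2\le\tfrac32\|A_uy\|^2+\tfrac12\|u\|_2^2\|y\|^2.$$

Together with (10), this yields

$$\|D(y)\|_{\rm op}\le2\|y\|\qquad\text{for every }y\in L^2(\mu). \tag{12}$$

(iii) Let $\zeta(z)=\sqrt n\,\mathbb EA(z,Z')$ and $\Gamma=\mathbb E\zeta\zeta^\top$, so that $u^\top\Gamma u=\|A_ub\|^2$. The average of $\zeta\zeta^\top$ over $B_2$ is $D(b)D(b)^\top$. Since $|\mathbb Eh_a(z,Z')|\le\theta_a$, (9) gives $\|\zeta(z)\|_2^2\le420K\ell/\eta$. Lemma A.2 with $s=\ell$ gives

$$\Gamma\preceq2D(b)D(b)^\top+\ell I, \tag{13}$$

except with probability at most $1680\cdot10^{-5}$.

(iv) Define $\mathcal F:\mathbb R^{Kn}\to L^2(\mu)$ by $\mathcal Fx=\langle x,F(\cdot)\rangle$, and put $\Sigma=\mathcal F\mathcal F^*$. The entries of $\mathcal F^*y$ are those of $D(y)$, so

$$\|D(y)\|_{\rm HS}^2=\langle y,\Sigma y\rangle. \tag{14}$$

By (10) and Markov's inequality, $\operatorname{tr}\Sigma\le200K$ except with probability at most $0.01$.

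(v) The mean of $\hat\Psi$ is $\mathcal F^*\mathcal F$, whose trace equals $\operatorname{tr}\Sigma$. Lemma A.2 with $s=1$ fails with probability at most $800\cdot10^{-5}$. As an operator, $g_r=\mathcal F(\hat\Psi+rI)^{-1}\mathcal F^*$. Inverting the inequalities of the lemma therefore gives

$$\tfrac23\Theta_r\preceq g_r\preceq2\Theta_r,\qquad\text{where }\Theta_r=\Sigma(\Sigma+rI)^{-1}. \tag{15}$$

All five conditions hold together with probability at least $0.95$. Fix such $B_1,B_2,B_3$.

**Step 3: the auxiliary candidates.** Put $q_r=\langle b,\Theta_rb\rangle$ and $d_r=\|\Theta_r\|_{\rm HS}^2$. By (15),

$$q(g_r)\ge\tfrac23q_r,\qquad \|g_r\|_{\rm op}\le2,\qquad \|g_r\|_{\rm HS}\le2\sqrt{d_r}.$$

If $q_r\ge1200(\ell+\sqrt{\ell d_r})$ for some listed $r$, then (7) holds. In that case the conditional rejection probability is at least $0.9$. It remains to treat the case

$$q_r<1200(\ell+\sqrt{\ell d_r})\qquad\text{for every dyadic } r\le K. \tag{16}$$

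For each eigenvalue $s$ of $\Sigma$, summation over dyadic $r$ gives

$$\sum_r\frac{rs^2}{(s+r)^2}\le\sum_{r\le s}r+\sum_{r>s}\frac{s^2}{r}\le4s.$$

Consequently,

$$\sum_r r\,d_r\le4\operatorname{tr}\Sigma\le800K. \tag{17}$$

**Step 4: the spectrum of $\Gamma$.** Split $b=b'+b''$, where $b'=\Theta_rb$ and $b''=r(\Sigma+rI)^{-1}b$. Then

$$\|b'\|^2+r^{-1}\langle b'',\Sigma b''\rangle=\langle b,(\Sigma^2+r\Sigma)(\Sigma+rI)^{-2}b\rangle=q_r.$$

Let $j\ge r$. By Weyl's inequality, (12), (14) and Cauchy–Schwarz, the $j$-th largest singular value of $D(b)$ is at most

$$\|D(b')\|_{\rm op}+j^{-1/2}\|D(b'')\|_{\rm HS}\ \le\ 2\|b'\|+\big(r^{-1}\langle b'',\Sigma b''\rangle\big)^{1/2}\ \le\ \sqrt{5q_r}.$$

By (13), the $j$-th largest eigenvalue of $\Gamma$ is at most $10q_r+\ell$. Use this bound for $r\le j<2r$, together with (16) and (17). For $\Omega=2I+2\Gamma$, we get

$$\|\Omega\|_{\rm op}\le C(\ell+\sqrt{\ell K}),\qquad \operatorname{tr}(\Omega^2)\le C\sum_{r\le K\text{ dyadic}}r(\ell^2+\ell d_r)\le CK\ell^2.$$

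Writing $\rho=\rho(\ell)$, it follows that

$$\ell\,\|\Omega\|_{\rm op}\le C\rho^2,\qquad \ell\operatorname{tr}(\Omega^2)\le C\rho^4. \tag{18}$$

**Step 5: the learned combination.** Apply (6) to $A_u$ and use (10). The vector $U$ has mean $\xi$ and covariance at most $\Omega$. Moreover, $q(g_\star)=\langle U,\xi\rangle$ and $v(g_\star)\le U^\top\Omega U$. Taking expectations over $B_4,B_5$ and using (18),

$$\mathbb Eq(g_\star)=R^2,\qquad \operatorname{Var}q(g_\star)\le CR^2\rho^2,$$

$$\ell\,\mathbb Ev(g_\star)\le\ell\big(\xi^\top\Omega\xi+\operatorname{tr}(\Omega^2)\big)\le C(R^2\rho^2+\rho^4).$$

By (11), a large enough constant in (8) makes $R/\rho$ exceed any prescribed absolute constant. Chebyshev's and Markov's inequalities then give, with probability at least $0.95$,

$$q(g_\star)\ge R^2/2\qquad\text{and}\qquad 200\,\ell\,v(g_\star)\le R^4/4.$$

On this event Lemma A.1 applies. In every case, the epoch rejects with probability at least $1-0.05-0.05-0.1=0.8$.

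**Step 6: summing over epochs.** Let $n_w$ be the right side of (3) with both constants set to one. Then $1\le n_w\le4K^2L_w/m_w$. Also $\ell\le\log(1/\alpha)+C\log\log(8Kn)$. For $n=xn_w$ with $x\ge1$, it follows that

$$\ell\le CL_w\log(ex),\qquad \rho(\ell)\le C\rho(L_w)\log(ex).$$

Hence (8) holds for all $x$ above an absolute constant. Let $i_0$ be the first epoch with such an $x$, so that $2^{i_0}\le Cn_w$. Epochs are independent, and epoch $i$ ends by time $14\cdot2^i$. Therefore

$$\mathbb E\tau\le14\sum_{j\ge0}2^{i_0+j}(0.2)^j\le Cn_w,$$

which is (3).

For (4), the candidate $h_a$ satisfies (7) once $n\ge420(\ell+\log K)N_{e_a}$. The same summation applies with $(\log K+L_{e_a})N_{e_a}$ in place of $n_w$. □

### A.3. Proof of Theorem 3.5 (selection)

Start from $I_0(y)=\pi^{-1}\int_0^\pi e^{y\cos s}\,ds$, where in this formula only $\pi$ is the usual constant. Restrict the integral to $s\le(1+y)^{-1/2}$ and use $\cos s\ge1-s^2/2$. This gives

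$$\log I_0(y)\ge\chi(y):=y-\tfrac12\log(1+y)-2.$$

On $[0,\infty)$, the function $\chi$ is convex, increasing and $1$-Lipschitz.

Take $j=\lceil L\rceil+3$. Let $i\ge1$ be the least integer with $u:=u_{ij}\le\bar\theta$, and put $\beta=\log\frac{1+u}{1-u}$. Then $u\ge(1-1/j)\bar\theta$, $\ 1-u\ge1/(2j)$ and $i\le j\log(e/\bar\theta)$. Hence

$$\beta\le\min\{\log(4j),\,4j\bar\theta\},\qquad \log(1/p_{ij})\le(1+1/j)\log\log(e/\bar\theta)+C\log j. \tag{19}$$

Fix an integer $N\ge1$, and let $\bar\tau=\min(\tau,N)$ and $T=\mathbb E\bar\tau$. Since $W_{\bar\tau-1}<1/\alpha$, Jensen's inequality gives

$$\log(1/\alpha)\ge\log p_{ij}-\mathrm{KL}(\nu\|\pi)+\bar\tau\log(1-u^2)+\int\chi(\beta\|S^\lambda_{\bar\tau}\|)\,d\nu-\beta .$$

Here we used $\|S^\lambda_{\bar\tau}-S^\lambda_{\bar\tau-1}\|\le1$. Wald's identity gives $\mathbb E\|S^\lambda_{\bar\tau}\|\ge\|\mathbb ES^\lambda_{\bar\tau}\|=\theta_\lambda T$. Taking expectations and applying Jensen's inequality to $\chi$, we obtain

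$$\big[\beta\bar\theta+\log(1-u^2)\big]T\le\log\frac1{\alpha p_{ij}}+\mathrm{KL}(\nu\|\pi)+\beta+2+\tfrac12\log(1+\beta\bar\theta T).$$

The bracket equals $(1+\bar\theta)\log(1+u)+(1-\bar\theta)\log(1-u)$. As a function of $u$ it is concave, vanishes at $0$ and equals $\gamma(\bar\theta)$ at $\bar\theta$. It is therefore at least $(1-1/j)\gamma(\bar\theta)$.

Put $x=\gamma(\bar\theta)T$. By (19), $\beta\bar\theta T\le4jx$. Also $\log(1+4jx)\le x/j+\log(4j^2)$. Combining these bounds,

$$(1-2/j)\,x\le(1+1/j)L+C\log j.$$

Thus $x\le L+C\log(eL)$. Letting $N\to\infty$ proves (5). □

### A.4. Proof of Theorem 4.1 (combination lower bound)

**A window with little null mass.** Take a large integer $n_0$. Set $M=\lceil\log n_0\rceil$, $\ell=\log(M/\alpha)$ and $n_i=n_0\lceil\ell\rceil^i$. Some $i\in\{1,\dots,M\}$ satisfies

$$\mathbb P_0(n_{i-1}<\tau\le n_i)\le\alpha/M=e^{-\ell}.$$

Put $n=n_i$. Suppose a prior on bias vectors has a mixture likelihood ratio $\bar{\mathcal L}_t$ with

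$$\mathbb E_0\bar{\mathcal L}_t^2=\mathbb E_{\vartheta,\vartheta'}\prod_a(1+\vartheta_a\vartheta_a')^{2t}\le e^{\ell t/(2n)}\qquad\text{for all }t\le n, \tag{20}$$

where $\vartheta,\vartheta'$ are independent draws from the prior. Apply Cauchy–Schwarz at times $n_{i-1}$ and $n$. Under the mixture, the probability of $\tau\le n$ is at most

$$\sqrt{\alpha e^{1/2}}+e^{-\ell/4}<0.8.$$

Hence some alternative in the support of the prior has $\mathbb E\tau\ge n/5$.

**Part (a).** Take $\vartheta_0=\delta_0$ and $\vartheta_a=\varepsilon_a\delta$, with independent uniform signs $\varepsilon_a$, where

$$n\delta_0^2=\ell/8,\qquad n\delta^2=\max\big\{\sqrt{\ell/(8d)},\ \ell/(8d)\big\}.$$

For large $n_0$ we have $\delta_0<1$ and $d\delta^2<1$. The logarithm of the second moment in (20) is at most $2t\delta_0^2+d\log\cosh(2t\delta^2)$. This expression is convex in $t$ and vanishes at zero. At $t=n$ it is at most $\ell/2$, because $\log\cosh x\le\min\{x,x^2/2\}$. So (20) holds.

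For each sign vector, give the kernel with feature $(x_0\pm x_a)/4$ the weight $\pm\varepsilon_a/(2d)$. Write $v_a=(x_a-y_a)/2$ and $H=\sum_{a\ge1}\varepsilon_av_a$, and use primes for a second pair. Then

$$h_w=\frac{v_0H'+Hv_0'}{4d},\qquad m_w=\frac{\delta_0\delta}{2},\qquad \sigma_w^2=\frac{\mathbb Ev_0^2\,\mathbb EH^2+(\mathbb Ev_0H)^2}{8d^2}.$$

We have $\mathbb Ev_0^2\in[1/2,1]$ and $\mathbb EH^2\in[d/2,2d]$. Thus $\sigma_w^2\asymp1/d\asymp\|w\|_2^2$, and

$$n/N_w\asymp\sqrt{n\delta_0^2\cdot dn\delta^2}\asymp\rho(\ell).$$

**Part (b).** Let $s=\lfloor\sqrt{K\min\{K,\ell\}}\rfloor$ and $r=\lfloor K/s\rfloor$, so that $s/r\le2s^2/K\le2\ell$. Form $s$ disjoint groups of $r$ coordinates. Independently in each group, give one uniformly chosen coordinate the bias $\delta$, where $n\delta^2=1/16$. For $t\le n$, the second moment is

$$\Big(1+\frac{(1+\delta^2)^{2t}-1}{r}\Big)^s\le\exp\big(2\ell(e^{t/(8n)}-1)\big)\le e^{\ell t/(2n)}.$$

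Let $w$ be uniform on the biased coordinates. For large $n_0$,

$$m_w=\delta^2,\qquad \sigma_w^2=\frac{(1+\delta^2)^2}{4s}+\frac{s-1}{s}\delta^4\asymp\frac1s=\|w\|_2^2.$$

Hence $n/N_w\asymp\sqrt s\asymp(K\min\{K,\ell\})^{1/4}$.

**Conclusion.** In both parts, $1/m_w\le CKn$ and $\log n\le CM\log(e\ell)$. Therefore $L_w\le C\ell$ for large $n_0$, and $\mathbb E\tau\ge n/5$ gives the stated bounds. Finally, $N_w\to\infty$ as $n_0\to\infty$. □

### A.5. Proof of Theorem 4.2 (selection lower bound)

Let $\gamma_i=\gamma_0\ell^{-4i}$ for $0\le i<M$. Consider the $KM$ alternatives with a single nonzero bias $\vartheta_a=\gamma^{-1}(\gamma_i)$. Each has KL divergence $\gamma_i$ per pair from $\mathbb P_0$. We may assume $\gamma_i\mathbb E\tau\le\ell$ for all of them, since otherwise we are done.

The events $\{\ell^{-2}<\gamma_i\tau\le\ell^2\}$ are disjoint. One of them, call it $E$, has $\mathbb P_0(E)\le\alpha/M$. Fix the corresponding $i$. Write $\mathbb P_a$ for the alternative that biases coordinate $a$, and $\mathcal L^a_t$ for its likelihood ratio. Markov's inequality gives $\mathbb P_a(\gamma_i\tau>\ell^2)\le1/\ell$. Pinsker's inequality gives $\mathbb P_a(\gamma_i\tau\le\ell^{-2})\le\alpha+1/\ell$. Thus

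$$\mathbb P_a(E^c)\le\alpha+2/\ell. \tag{21}$$

Fix $y\ge1$. Under $\mathbb P_0$, the process $Y_t=\min\{\mathcal L_t^a,y\}$ is a supermartingale with $Y_0=1$. Let

$$\Delta_t^a=\sum_{s\le t}\big(Y_s-\mathbb E_0[Y_s\mid Z_1,\dots,Z_{s-1}]\big)$$

be its martingale part, so that $Y_t\le1+\Delta^a_t$. The $s$-th increment has second moment at most

$$\mathbb E_0Y_s^2-\mathbb E_0Y_{s-1}^2+2y\,\mathbb E_0(Y_{s-1}-Y_s).$$

Summing and using $Y_t^2\le yY_t$ gives $\mathbb E_0(\Delta_t^a)^2\le2y$. The martingales $\Delta^a$ depend on different coordinates and are independent. Their average therefore has second moment at most $2y/K$ at every bounded stopping time. Since $\tau$ is bounded on $E$, a change of measure and Cauchy–Schwarz give

$$\frac1K\sum_a\mathbb P_a(\mathcal L^a_\tau\le y,\ E)\le\mathbb E_0\Big[1+\frac1K\sum_a\Delta^a_\tau;\ E\Big]\le\frac\alpha M+\sqrt{\frac{2y\alpha}{KM}}.$$

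Combining this with (21), for $x\ge0$,

$$\frac1K\sum_a\mathbb P_a(\log\mathcal L^a_\tau\le x)\le2\alpha+\frac2\ell+\sqrt2\,e^{(x-\ell)/2}.$$

For $x<0$, a change of measure bounds the left side by $e^x$. Integrate these bounds over $(-\infty,\ell]$ and use Wald's identity:

$$\frac{\gamma_i}{K}\sum_a\mathbb E_a\tau=\frac1K\sum_a\mathbb E_a\log\mathcal L^a_\tau\ge(1-2\alpha)\ell-2-2\sqrt2-1\ge(1-2\alpha)\ell-6 .$$

Some $a$ attains at least this average. □

### A.6. Proof of Proposition 5.1 (separation)

**Upper bound.** Take $w$ uniform. Then $m_w=\theta^2=K^{-4}$, $\ \|w\|_2=K^{-1/2}$ and $\sigma_w^2\le1/K+\theta^4\le2/K$. The two terms of (3) are at most $C\rho K^{7/2}$ and $C\rho^{2/3}K^3$. Since $1\le\rho\le2K^{1/4}L_w$, the claim follows.

**Lower bound.** Let $\mathcal L_t^a$ be the likelihood ratio of coordinate $a$ against the uniform law. Its log-increments are independent, are bounded by $4\theta$ in absolute value, and have mean at most $2\theta^2$. Let $n=\lfloor c/(\theta^2\log K)\rfloor$ with $c$ small. By Hoeffding's maximal inequality and a union bound,

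$$\mathbb P\Big(\max_{a}\max_{t\le n}\mathcal L^a_t>2\Big)\le\tfrac12 .$$

Let $\mathbb P^{(a)}$ be the law obtained by setting the bias of coordinate $a$ to zero and leaving the others unchanged. The process $W^a$ depends only on coordinate $a$, and the coordinates are independent. So $W^a$ is a supermartingale under $\mathbb P^{(a)}$ in the full filtration. For $\bar\tau=\min(\tau,n)$,

$$\mathbb E\big[W^a_{\bar\tau};\ \mathcal L^a_{\bar\tau}\le2\big]\le2\,\mathbb E^{(a)}W^a_{\bar\tau}\le2.$$

Averaging over $\pi$ and applying Markov's inequality gives $\mathbb P(\tau\le n)\le\frac12+2\alpha\le0.6$. Hence $\mathbb E\tau\ge0.4(n+1)\ge c/(\theta^2\log K)$. □
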